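\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\convp}{\stackrel{p}{\rightarrow}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\mucal}{\hat{\mu}_{\mathrm{CAL}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Oracle Property of Calibration in a Missing Response Problem:
A Short Proof from an Exact Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a response is missing at random, inverse probability weights can be
calibrated to the predictions of several working regression models. Chan and
Yam (2014) proved that, under a correct missing data model, every generalized
empirical likelihood calibration estimator of the mean is semiparametrically
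efficient if the true regression function is an affine combination of the
working models. We give a short proof of this theorem. By one line of algebra,
each such estimator equals an augmented inverse probability weighted estimator
formed with the \emph{uncalibrated} weights. The Lagrange multiplier survives
only inside a regression coefficient, for which consistency is enough. The
proof therefore needs no rate or expansion for the multiplier, no influence
function for the fitted parameters and no sandwich variance calculation. The
oracle property, the expansion under incorrect outcome models and the
multipurpose property follow at once.
\end{abstract}

\section{Introduction}\label{sec1}

The estimator of \citet{HT} corrects for unequal selection by dividing each
observed response by its probability of being observed. There are two classical
ways to improve it with auxiliary variables. One adds a regression term, as in
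the generalized regression estimator \citep{CSW} and the augmented inverse
probability weighted (AIPW) estimator \citep{RRZ}. The other is calibration
\citep{DS}, which adjusts the weights until they reproduce the means of the
auxiliary variables, or of the predictions from a working model \citep{WS}.

\citet{CY} studied calibration to several fitted working models, with weights
taken from the generalized empirical likelihood family of \citet{NS}. Their
main result, Theorem~2 of their paper, says that the estimator attains the
semiparametric variance bound if the missing data model is correct and
$E(Y|X)$ is an affine combination of the working models. In particular,
including wrong models beside a right one costs nothing asymptotically. Their
route, carried out in a supplement, leads through two technical lemmas to a
general asymptotic expansion, and from there to the theorem. The difficulty is
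that the weights are nonlinear in a Lagrange multiplier, which is itself an
implicit function of two sets of estimated parameters.

We avoid linearizing in the multiplier. The calibration estimator turns out to
be \emph{equal} to an AIPW estimator with the original inverse probability
weights and a particular weighted least squares fit. Since an AIPW estimator is
linear in the fitted coefficients, it remains only to check that these are
consistent. The identity is obtained from a secant form of the first order
condition that is due to \citet[Theorem~2.3]{NS}. The rest of the proof uses
concavity, the mean value theorem, the law of large numbers and the central
limit theorem.

Section~\ref{sec2} defines the estimator and lists the assumptions.
Section~\ref{sec3} contains the entire proof. Section~\ref{sec4} deduces the
multipurpose property. Section~\ref{sec5} compares the argument with earlier
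ones, and Section~\ref{sec6} examines how far the assumptions can be relaxed.
The consistency theorem of \citet{CY} for an incorrect missing data model is a
separate result with a direct proof in their text, and we do not revisit it.

\section{Calibration Estimators}\label{sec2}

Let $(y_i,x_i,r_i)$, $i=1,\ldots,N$, be independent copies of $(Y,X,R)$, where
$R\in\{0,1\}$ and $Y$ is seen only if $R=1$. The target is $\mu=E(Y)$.
Throughout,
\[
P(R=1|Y,X)=\pi_0(X)=\pi(X;\beta_0),\qquad m_0(X)=E(Y|X).
\]
The working outcome models form a vector $u(x;\gamma)\in\mathbb{R}^q$, and
$\hat\theta=(\hat\beta,\hat\gamma)$ estimates $\theta_0=(\beta_0,\gamma_0)$.
It may be computed from the same sample. We write $\PN$ for the average over
$i=1,\ldots,N$, dropping the index, and put
\[
d_i=\frac{r_i}{\pi(x_i;\hat\beta)},\qquad
\bar u=\PN u(x;\hat\gamma),\qquad
g_i=u(x_i;\hat\gamma)-\bar u .
\]
Note that $\PN g=0$.

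Let $\rho$ be concave and differentiable on an open interval $\mathcal V$
containing $0$, and twice differentiable at $0$, with the usual normalization
$\rho'(0)=\rho''(0)=-1$. Let $\hat\lambda$ be any maximizer of
\[
Q(\lambda)=\frac1N\sum_{i:\,r_i=1}d_i\,\rho(\lambda^Tg_i)
\]
over the open convex set
$\Lambda=\{\lambda:\lambda^Tg_i\in\mathcal V\text{ whenever }r_i=1\}$. The
choice of $\mathcal V$ covers both the unrestricted and the restricted
maximization in \citet{CY}. With $v_i=r_i\hat\lambda^Tg_i$, the calibration
weights and estimator are
\begin{equation}\label{E:cal}
p_i=\frac{d_i\,\rho'(v_i)}{\sum_{j=1}^N d_j\,\rho'(v_j)},\qquad
\mucal=\sum_{i=1}^Np_iy_i .
\end{equation}
The first order condition for $\hat\lambda$ and the definition of $\mucal$ read
\begin{equation}\label{E:foc}
\PN\{d\,\rho'(v)\,g\}=0,\qquad \PN\{d\,\rho'(v)\,(y-\mucal)\}=0 .
\end{equation}

To state the regularity conditions, let
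\[
Z(\gamma)=\bigl(Y,\,1,\,u(X;\gamma)^T\bigr)^T,\qquad
\phi(\theta)=\Bigl(\frac{R}{\pi(X;\beta)}-1\Bigr)Z(\gamma).
\]
\begin{enumerate}
\item[(C1)] $\hat\theta-\theta_0=O_p(N^{-1/2})$.
\item[(C2)] $\Sigma=\Var\{u(X;\gamma_0)\}$ is nonsingular.
\item[(C3)] On a closed ball $B$ centered at $\theta_0$, the functions
$\pi(X;\beta)\in(0,1]$ and $u(X;\gamma)$ are continuously differentiable in the
parameters, and
\[
E\sup_{\theta\in B}\Bigl\{\frac{|Z(\gamma)|^2}{\pi(X;\beta)}
+\Bigl|\frac{\partial\phi}{\partial\theta}(\theta)\Bigr|\Bigr\}<\infty .
\]
\end{enumerate}
The moment bound holds, for example, if $\pi$ is bounded away from zero, $Y$,
$\sup_B|u|$ and $\sup_B|\partial\pi/\partial\beta|$ are square integrable, and
$\sup_B|\partial u/\partial\gamma|$ is integrable. It also allows $\pi$ to
approach zero. \citet{CY} leave their list of regularity conditions to their
supplement, which was not available to us, so we have not compared the two
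lists item by item. Conditions (C1)--(C3) are the customary first order ones
for this problem; (C1) and (C2) are discussed further in Section~\ref{sec6}.

\section{Oracle Property}\label{sec3}

We begin with the identity, which involves no probability. Define the secant
slope $k$ by
\[
-\rho'(v)=1+v\,k(v),\qquad k(0)=1 .
\]
The normalization of $\rho$ says that $k$ is continuous at $0$. Put
$k_i=k(v_i)$, and regress $y_i-\mucal$ on $g_i$ with weights $d_ik_i$:
\begin{equation}\label{E:b}
\hat b=\bigl[\PN(d\,k\,gg^T)\bigr]^{-1}\,\PN\{d\,k\,g\,(y-\mucal)\},\qquad
\hat m_i=\mucal+\hat b^Tg_i .
\end{equation}

\begin{lemma}[Exact identity]\label{lem1}
Whenever $\mucal$ and $\hat b$ are defined,
\begin{equation}\label{E:id}
\mucal=\PN\{\hat m+d\,(y-\hat m)\}.
\end{equation}
\end{lemma}

\begin{proof}
The residuals $e_i=y_i-\hat m_i$ satisfy $\PN\{d\,\rho'(v)\,e\}=0$ by
\eqref{E:foc}, and $\PN(d\,k\,g\,e)=0$ by \eqref{E:b}. Hence
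\[
0=-\PN\{d\,\rho'(v)\,e\}=\PN(d\,e)+\hat\lambda^T\PN(d\,k\,g\,e)=\PN(d\,e).
\]
Finally, $\PN\hat m=\mucal$ because $\PN g=0$.
\end{proof}

Next we record two facts about the uncalibrated weights under (C1) and (C3).
Both come from the law of large numbers in the following familiar form
\citep[cf.][Lemma~4.3]{NM}. If a function $h(\theta)$ of one observation is
continuous in $\theta$ with $E\sup_B|h|<\infty$, then
$\PN h(\tilde\theta)\convp Eh(\theta_0)$ whenever $\tilde\theta\convp\theta_0$.
Indeed, for $|\tilde\theta-\theta_0|\le\delta$ the difference from
$\PN h(\theta_0)$ is at most
$\PN\sup_{|\theta-\theta_0|\le\delta}|h(\theta)-h(\theta_0)|$, whose mean tends
to $0$ with $\delta$ by dominated convergence.

Write $z_i=(y_i,1,u(x_i;\hat\gamma)^T)^T$, $Z_0=Z(\gamma_0)$,
$U=u(X;\gamma_0)$ and $\dot\pi=(\partial\pi/\partial\beta)(X;\beta_0)$. First,
taking $h=u$ and $h=RZZ^T/\pi$ gives $\bar u\convp EU$ and
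\begin{equation}\label{E:lln}
\PN(d\,t\,zz^T)\convp E(Z_0Z_0^T)
\qquad\text{whenever }\max_i|t_i-1|\convp0,
\end{equation}
since the factors $t_i$ alter the average by at most
$\max_i|t_i-1|\,\PN(d|z|^2)$. Second, at $\theta_0$ the derivative of $\phi$ in
$\gamma$ has mean zero, because $E(R/\pi_0|X)=1$, and its derivative in $\beta$
has mean $J=-E(Z_0\dot\pi^T/\pi_0)$. The mean value theorem, applied to each
coordinate of $\PN\phi$, and the choice $h=\partial\phi/\partial\theta$ give
\begin{equation}\label{E:delta}
\Delta:=\PN\{(d-1)z\}=\PN\phi(\theta_0)+J(\hat\beta-\beta_0)+o_p(N^{-1/2}).
\end{equation}
As $\phi(\theta_0)$ has mean zero and
$E|\phi(\theta_0)|^2\le E(|Z_0|^2/\pi_0)<\infty$, it follows that
$\Delta=O_p(N^{-1/2})$.

\begin{lemma}[Consistency]\label{lem2}
Under \textup{(C1)--(C3)}, $\hat\lambda$, $\mucal$ and $\hat b$ exist with
probability tending to one, and
\[
\mucal\convp\mu,\qquad \hat b\convp b:=\Sigma^{-1}\Cov(U,Y).
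\]
\end{lemma}

\begin{proof}
The variable $F=\sup_B|u(X;\gamma)|$ is square integrable, so
$NP(F>\epsilon\sqrt N)\to0$ for every $\epsilon>0$, and hence
$M=\max_i|g_i|=o_p(N^{1/2})$. By \eqref{E:delta},
$\PN(d\,g)=\PN\{(d-1)g\}=O_p(N^{-1/2})$. By \eqref{E:lln},
$\PN(d\,gg^T)\convp\Sigma$, so the least eigenvalue $\hat\sigma$ of this matrix
has a positive limit.

Fix any $\eta>0$ so small that $[-\eta,\eta]\subset\mathcal V$ and
$\rho(v)\le\rho(0)-v-v^2/4$ for $|v|\le\eta$. The ball $|\lambda|\le\eta/M$
lies in $\Lambda$, and on its boundary
\[
Q(\lambda)-Q(0)\le\frac{\eta}{M^2}
\Bigl(M\,|\PN(d\,g)|-\frac{\eta\hat\sigma}{4}\Bigr).
\]
Since $M|\PN(d\,g)|\convp0$, the right side is negative with probability
tending to one. In that case concavity gives $Q<Q(0)$ outside the ball as well.
Thus $Q$ attains its maximum, every maximizer lies in the ball, and
$\max_i|v_i|\le\eta$. This proves that $\max_i|v_i|\convp0$.

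Now apply \eqref{E:lln} twice. With $t_i=-\rho'(v_i)$ it gives
$\PN(d\,t)\convp1$ and $\PN(d\,t\,y)\convp\mu$, so $\mucal\convp\mu$. With
$t_i=k_i$ it shows that the two averages defining $\hat b$ in \eqref{E:b} tend
to $\Sigma$ and $\Cov(U,Y)$.
\end{proof}

We can now prove Theorem~2 of \citet{CY}.

\begin{theorem}[Semiparametric efficiency]\label{the3}
Assume \textup{(C1)--(C3)}, and suppose that
\begin{equation}\label{E:span}
m_0(X)=a_0+a^Tu(X;\gamma_0)
\end{equation}
for some $a_0\in\mathbb R$ and $a\in\mathbb R^q$. Then
\begin{equation}\label{E:eff}
\mucal=\PN\Bigl\{\frac{ry}{\pi_0(x)}-\Bigl(\frac{r}{\pi_0(x)}-1\Bigr)m_0(x)\Bigr\}
+o_p(N^{-1/2}).
\end{equation}
Hence the limit law of $\sqrt N(\mucal-\mu)$ is normal with mean zero and
variance
\[
V_{\mathrm{semi}}=\Var\Bigl\{\frac{RY}{\pi_0(X)}
-\Bigl(\frac{R}{\pi_0(X)}-1\Bigr)m_0(X)\Bigr\},
\]
which is the semiparametric bound of \citet{RR} and \citet{Hahn}.
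\end{theorem}

\begin{proof}
We have $y_i-\hat m_i=\hat\alpha^Tz_i$ with
$\hat\alpha=(1,\ \hat b^T\bar u-\mucal,\ -\hat b^T)^T$, so Lemma~\ref{lem1}
says that
\[
\mucal=\PN y+\hat\alpha^T\Delta .
\]
(The unobserved responses cancel between the two terms.) By Lemma~\ref{lem2},
$\hat\alpha$ converges in probability to a vector $\alpha$ with
$\alpha^TZ_0=Y-m(X)$, where $m(X)=\mu+b^T(U-EU)$. Since $\Delta=O_p(N^{-1/2})$,
we may replace $\hat\alpha$ by $\alpha$, and \eqref{E:delta} yields
\begin{equation}\label{E:gen}
\mucal=\PN\Bigl\{\frac{ry}{\pi_0(x)}-\Bigl(\frac{r}{\pi_0(x)}-1\Bigr)m(x)\Bigr\}
+A^T(\hat\beta-\beta_0)+o_p(N^{-1/2}),
\end{equation}
where $A=J^T\alpha=-E[\{Y-m(X)\}\dot\pi/\pi_0]$. Under \eqref{E:span},
$\Cov(U,Y)=\Sigma a$ and $\mu=a_0+a^TEU$. Therefore $b=a$ and $m=m_0$, and
$A=0$ by conditioning on $X$. This is \eqref{E:eff}. Its summands have mean
$\mu$ and, by (C3), finite variance, so the central limit theorem applies.
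\end{proof}

\begin{corollary}[Oracle property]\label{cor4}
Assume \textup{(C1)--(C3)} and $m_0(X)=u_1(X;\gamma_0)$. The estimator
calibrated to $u_1$ alone and the estimator calibrated to $(u_1,\ldots,u_q)$
both have asymptotic variance $V_{\mathrm{semi}}$, and they differ by
$o_p(N^{-1/2})$.
\end{corollary}

\begin{proof}
The conditions for $u$ imply those for $u_1$, so both estimators satisfy
\eqref{E:eff}.
\end{proof}

Equation \eqref{E:gen} was obtained without \eqref{E:span}, and $m(X)$ is the
best linear predictor of $Y$ from $U$. It therefore also contains the general
expansion in Lemma~1 of \citet{CY}. Suppose that $\hat\beta$ has the usual
maximum likelihood representation
\[
\hat\beta-\beta_0=S^{-1}\PN\Bigl\{\Bigl(\frac{r}{\pi_0}-1\Bigr)
\frac{\dot\pi}{1-\pi_0}\Bigr\}+o_p(N^{-1/2}),\qquad
S=E\Bigl\{\frac{\dot\pi\dot\pi^T}{\pi_0(1-\pi_0)}\Bigr\}.
\]
Then the second term of \eqref{E:gen} is absorbed into the first on replacing
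$m$ by $m-A^TS^{-1}\dot\pi/(1-\pi_0)$, which gives their formula.

\section{Multipurpose Calibration}\label{sec4}

One set of weights can serve several targets $\mu_l=E\{h_l(Y)\}$,
$l=1,\ldots,L$, through the estimators $\hat\mu_l=\sum_ip_ih_l(y_i)$. When $u$
consists of one working model for each $E\{h_l(Y)|X\}$, the next statement
gives Theorem~5 of \citet{CY}.

\begin{theorem}\label{the5}
Assume \textup{(C1)} and \textup{(C2)}, and assume \textup{(C3)} with each
$h_l(Y)$ in place of $Y$.
\begin{enumerate}
\item[\textup{(a)}] For every $l$, $\hat\mu_l\convp\mu_l$.
\item[\textup{(b)}] Those $\hat\mu_l$ for which $E\{h_l(Y)|X\}$ is an affine
function of $u(X;\gamma_0)$ are jointly asymptotically normal, and each attains
its semiparametric bound.
\end{enumerate}
\end{theorem}

\begin{proof}
The weights involve the responses only through $\hat\theta$, about which we
assumed only (C1). So Section~\ref{sec3} applies to $h_l(Y)$ with the same
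weights. Part (a) is Lemma~\ref{lem2}. Part (b) follows from \eqref{E:eff} and
the multivariate central limit theorem.
\end{proof}

Under the sufficient conditions given after (C3), the assumption on $h_l$ is
just $E\{h_l^2(Y)\}<\infty$.

\section{Special Cases and Relationship to Existing Proofs}\label{sec5}

For the quadratic choice $\rho(v)=-(1+v)^2/2$ we have $k=1$, and
Lemma~\ref{lem1} is a form of the classical fact that linear calibration is
regression estimation (\citealp{DS}; \citealp[Section~6]{CY}). For exponential
tilting, $\rho(v)=-e^v$ and $k(v)=(e^v-1)/v$. For empirical likelihood,
$\rho(v)=\log(1-v)$ and $k(v)=1/(1-v)=-\rho'(v)$. In this last case $\hat m$ is
simply the least squares fit of $y$ on $(1,u)$ with the weights $p_i$.

The ingredients of the proof are not new. Up to sign, $k$ is the function used
by \citet[Theorem~2.3]{NS} to compare first order conditions of moment
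estimators, and the empirical likelihood version of this manipulation appears
in \citet{Owen}. Once the $k_i$ are regarded as given, the weights are those of
linear calibration with the instrument $k_ig_i$, in the sense of \citet{ES}.
The concavity argument in Lemma~\ref{lem2} is standard; see \citet{HP} and the
appendix of \citet{NS}. Our contribution is to combine these ideas so that the
regression form is kept exact for every $\rho$, and to read off the theorem
from it.

For nonquadratic criteria, the comparison with a regression estimator is
usually made only up to a remainder. This is so in \citet{DS} and, recently, in
\citet{LeeKim}, whose remainder is $O_p(|\hat\lambda|^2)$ and who assume a
root-$N$ rate for $\hat\lambda$. With an estimated missing data model, the
usual method is to linearize the estimating equations in the multiplier and the
nuisance parameters. See \citet{QZ} and \citet{HW} for empirical likelihood and
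\citet{LeedyKim} for generalized entropy calibration. For entropy balancing,
\citet{ZP} compute an M-estimation variance and then reduce it to the bound. In
Section~\ref{sec3} the term containing $\hat\lambda$ is exactly zero, so it
needs no expansion and leaves no remainder. The only expansion of an estimator
is \eqref{E:delta}, which concerns an ordinary inverse probability weighted
average and involves neither $\rho$ nor $\hat\lambda$.

Two other short arguments should be distinguished from this one. The first
conditions on all $(x_i,r_i)$ and treats the weighted errors as independent
noise \citep{BFHZ}. It requires weights that do not depend on the responses,
whereas here $\hat\gamma$ is fitted to those responses. The second observes
that an estimator with exactly balancing weights is unchanged by linear
augmentation \citep{ZP,SUW}. That identity keeps the \emph{calibrated} weights
in the augmented estimator, so their fluctuation must still be analyzed. In
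\eqref{E:id} they have been replaced by the $d_i$.

\section{Related Extensions}\label{sec6}

We close with three remarks on the assumptions. None of them is used above.

The rate for $\hat\gamma$ in (C1) can be weakened to consistency if
$E(\sup_B|\partial u/\partial\gamma|^2/\pi_0)<\infty$. The rate was used only
for \eqref{E:delta}. The mean value theorem in $\beta$ alone gives that
equation with $\PN\phi(\beta_0,\hat\gamma)$ in place of $\PN\phi(\theta_0)$.
The functions $\phi(\beta_0,\gamma)$ have mean zero, are square integrable, and
are Lipschitz in $\gamma$ with a square integrable constant. For any such
family, $\hat\gamma\convp\gamma_0$ implies
$\PN\{\phi(\beta_0,\hat\gamma)-\phi(\theta_0)\}=o_p(N^{-1/2})$
\citep[Example~19.7 and Lemma~19.24]{vdV}. So \eqref{E:delta} still holds.

Condition (C2) concerns the centered second moment matrix, whose sample version
is inverted in Section~6 of \citet{CY}; their Section~2 mentions the uncentered
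one. A component of $u$ that is constant, or is an affine function of the other
components for every $\gamma$, can be deleted without changing the weights or
\eqref{E:span}, and (C2) is needed only for what remains. The uncentered
condition cannot replace (C2) in general. To see this, let $X$ be uniform on
$[1,2]$, $Y$ standard normal and independent of $X$, and $\pi=1/2$. Take
$u(x;\gamma)=1+\exp(-x/\gamma^2)$ with $u(x;0)=1$, $\gamma_0=0$ and
$\hat\gamma=1/N$. Then (C1), (C3) and \eqref{E:span} hold, and $E(U^2)=1$. With
probability tending to $1/2$, the smallest $x_i$ belongs to an incomplete case
and lies more than $N^{-2}\log N$ below the next. On this event $g_i<0$ for
every complete case, so the exponential tilting estimator does not exist.

For linear working models, however, the fitted models may be asymptotically
collinear. This happens when a correct model is used together with an
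enlargement of it, since both fits have the same limit. Suppose that
$u(x;\hat\gamma)$ equals $\hat\Gamma^Tf(x)$ plus a constant vector, where the
fixed vector of regressors $f$ satisfies (C2) and (C3) in place of $u$, and that
$\hat\beta-\beta_0=O_p(N^{-1/2})$. Suppose also that $m_0=a_0+a^Tf$ and that
the distance from $a$ to the column space of $\hat\Gamma$ tends to zero in
probability. Then \eqref{E:eff} holds, whatever the rank of $\hat\Gamma$. For
the proof, change coordinates so that $\Var\{f(X)\}=I$. The weights depend on
$\hat\Gamma$ only through its column space, so we may replace its columns by an
orthonormal basis of that space. Then $g_i=\hat\Gamma^T\{f(x_i)-\PN f\}$
inherits from $f$ the upper bounds on $M$ and $|\PN(d\,g)|$ and the lower bound
on $\hat\sigma$. The proof of Lemma~\ref{lem2} now gives $\mucal\convp\mu$ and
$\hat b=\hat\Gamma^Ta+o_p(1)$. The coefficient of $f$ in $\hat m$ is thus
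$\hat\Gamma\hat b=\hat\Gamma\hat\Gamma^Ta+o_p(1)\convp a$, and the proof of
Theorem~\ref{the3} applies with $f$ in place of $u$.

\end{document}
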